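\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Rect}{\operatorname{Rect}}
\newcommand{\locus}{\textsc{Locus}}
\newcommand{\quorum}{\textsc{Quorum}}

\title{\quorum{}: The Exact Worst-Case Price of Ranking Predictions\\
Without a Loss Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reliability score, such as the loss quantile of \locus{}, is computed once and
then read by users who disagree about how large an error is tolerable. We
determine how good such a score can be. The criterion is the probability of
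accepting a prediction whose loss exceeds the tolerance, in excess of what a rule
designed for that tolerance achieves at the same acceptance rate $p$. For every
$p$ we find the exact minimax excess $R(p)$ over all tolerances and
distributions, when scores may be randomized and may use the true distribution.
Among accepted predictions it equals 25 percentage points at $p=1/2$ and about 13
points at $p=0.7$, and it tends to $1/e$ as $p\to0$. No fixed loss quantile
attains it. From the percentile ranks of all loss quantiles we build one
randomized score, \quorum{}, whose excess is at most $1.033\,R(p)$ for all
tolerances and rates simultaneously, and at most $R(p)$ whenever
$1/\min\{p,1-p\}$ is an integer. With an estimated loss CDF and $n$ i.i.d.\
unlabeled inputs, the bound grows by at most the mean absolute error of the CDF
plus $1/(4\sqrt n)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

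A deployed predictor often comes with a score that says which of its predictions
should be reviewed first. The same score may serve a user who cares about
moderate errors and another who cares only about disasters. It is therefore
attractive to rank the predictions once, before anyone has decided what counts
as a large error.

\citet{barreto2026} propose such a score. For a fixed predictor $g$ with loss
$Z=L(g(X),Y)$, their \locus{} score $U_\alpha(x)$ is a calibrated estimate of the
$(1-\alpha)$-quantile of $Z$ given $X=x$. It does not involve the tolerance
$\tau$, and they recommend it for ranking and triage. Their main comparison fixes
$\alpha=0.1$, accepts the 70\% of inputs with the lowest scores, and measures how
often $Z>\tau$ among them. Their theorems establish validity and consistency, but
do not bound the quality of this ranking. This leaves two questions: how far can
it be from the best ranking, and how much of the gap can another score recover?

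To make this precise, let $A$ be the event that a prediction is accepted. We
define its \emph{excess} at tolerance $\tau$ by
\begin{equation}\label{eq:excess}
\Delta_\tau(A):=\Prb(Z>\tau,\,A)-\min_{A':\,\Prb(A')=\Prb(A)}\Prb(Z>\tau,\,A'),
\end{equation}
where all acceptance decisions are based on $X$ and independent randomness. If
$\Prb(A)=p$, then $\Delta_\tau(A)/p$ is the excess large-loss rate among accepted
predictions.

Some excess is unavoidable as soon as bias and noise are both present. Suppose
that on half of the inputs the label is noiseless and $g$ is off by exactly $1$.
On the other half $g$ is unbiased and the noise is Gaussian, with median absolute
error $1$. A rule with $p=1/2$ takes some mass $t$ from the biased half and
$1/2-t$ from the noisy half. Under absolute loss, its excess tends to $t/2$ as
$\tau\uparrow1$ and equals $(1/2-t)/2$ at $\tau=1$. One of these is at least
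$1/8$. We will see that no distribution is worse at $p=1/2$, and we will find the
worst distribution at every other rate.

\paragraph{Our approach: voting among quantile levels.}
Each quantile level gives its own ranking of the inputs. We let a level vote for
the fraction $p$ of inputs that it ranks best, and accept an input with a
probability determined by the set of levels that voted for it. The best way to
count the votes leads to a problem about covering the unit square with staircases
of equal area. We solve that problem, and the answer matches a lower bound that
holds for all scores.

\subsection{Novelty and Contributions}

Write $\bar p=\min\{p,1-p\}$. The first three results concern scores computed
from the true law of $(X,Z)$, with randomization allowed. None assumes anything
about that law.

\begin{itemize}
\item \textbf{The exact limit at every acceptance rate.}
We give a formula for
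\[
R(p)=\sup_{\text{laws}}\ \inf_{A:\,\Prb(A)=p}\ \sup_\tau\ \Delta_\tau(A)
\qquad\text{(Theorem~\ref{thm:limit}).}
\]
For instance, $R(p)/p=(1-1/k)^k$ at $p=1/k$, for each integer $k\ge2$.

\item \textbf{One score for all tolerances and all rates.}
\quorum{} has excess at most $\bar p(1-\bar p)^{1/\bar p}\le1.033\,R(p)$ for all
$p$ and $\tau$ (Theorem~\ref{thm:quorum}). Consequently, the best uniform
guarantee for a single ranking is exactly $1/8$ for the joint large-loss
probability and exactly $1/e$ for the conditional one
(Corollary~\ref{cor:constants}).

\item \textbf{The exact worst case of a fixed quantile.}
Ranking by the true $(1-\alpha)$-quantile has worst-case excess
$\max\{\alpha,1-\alpha\}\,\bar p$. For $\alpha=0.1$ and $p=0.7$ this is 38.6
percentage points among accepted predictions, against a limit of 13.0. Drawing
the level at random already gives excess at most $p(1-p)/2$
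(Theorem~\ref{thm:single}).

\item \textbf{A finite-sample version.}
With any predictive loss CDF and i.i.d.\ unlabeled inputs, \quorum{} has marginal
acceptance rate exactly $p$. Its bound holds up to the error of that CDF and a
dimension-free sampling term (Theorem~\ref{thm:sample}).
\end{itemize}

\subsection{Relation to Other Work}

\textbf{Selective prediction and risk control.}
For a fixed notion of error, the best rule thresholds the conditional risk
\citep{chow1970,zaoui2020,franc2023}, and \citet{bai2026} obtain optimal scores
of this kind for conformal selective prediction. This rule is the benchmark in
\eqref{eq:excess}. \citet{cieslak2026} prove sample-size lower bounds for
auditing a family of acceptance rules under a fixed binary loss. Our lower bound
comes from varying the tolerance, and it persists with unlimited data.

\vspace{2mm}\noindent
\textbf{Ranking with ordinal and continuous labels.}
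The closest question is whether one score can be optimal for every binarization
of a label. \citet{clemencon2013} and \citet{clemencon2017} show that such a
score need not exist, give conditions under which it does, and develop their
theory under those conditions. We quantify the failure when no condition is
imposed. To our knowledge, the minimax excess was not previously known at any
acceptance rate.

\vspace{2mm}\noindent
\textbf{Prophet inequalities and minimax regret.}
The functions $h_j$ in our formula come from optimal stopping. \citet{hill1983}
show that $h_j(m)$ is the largest advantage of a prophet for $j$ dependent
variables in $[0,1]$ with stopping value $m$; see also \citet{dubins1980}. Our
lower bound combines two copies of the geometric grid that is extremal there. The
constant $1/e$, the tail $m/t$ and the weight $dv/v$ also appear in
minimax-regret pricing \citep{bergemann2008}. These results concern the choice of
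a single option. The new difficulties here are that a prescribed fraction of an
arbitrary population must be accepted, and that the accepted sets must be nested.

\vspace{2mm}\noindent
\textbf{Classical tools.}
The proofs use randomized percentile ranks \citep{ruschendorf2009}, slopes of
concave majorants as in isotonic regression \citep{barlow1972}, systematic
sampling \citep{madow1949}, and the exchangeability argument of conformal
prediction \citep{vovk2005}.

\section{Methodology}\label{sec:method}

Let $Z$ be real-valued, with conditional CDF $F(\cdot\mid x)$ and quantiles
\[
Q_v(x):=\inf\{z:F(z\mid x)\ge v\},\qquad v\in(0,1).
\]
Thus $Q_{1-\alpha}$ is the target of the \locus{} score $U_\alpha$. A
\emph{score} is a real function of $X$ and of randomness independent of $(X,Z)$.
An \emph{acceptance event} is an event determined by the same variables. We write
$|\cdot|$ for the Lebesgue measure of a set.

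If a score $S$ has CDF $G$, its percentile rank is
$\rk(S):=G(S-)+\xi\,\{G(S)-G(S-)\}$, where $\xi$ is an independent uniform
variable that breaks ties. The rank is uniform on $(0,1)$. At rate $p$, the score
accepts on
\[
A_p(S):=\{\rk(S)\le p\}.
\]
Up to null sets, $\{S\le s\}=\{\rk(S)\le G(s)\}$ and
$\{S<s\}=\{\rk(S)\le G(s-)\}$. Hence $A_p(S)$ contains each sublevel set of $S$
of probability at most $p$, and lies inside each one of probability at least $p$.

The minimum in \eqref{eq:excess} is attained by the score $1-F(\tau\mid X)$.
Since $\{Q_{1-\alpha}\le\tau\}=\{1-F(\tau\mid\cdot)\le\alpha\}$, the benchmark is,
up to ties, the ideal version of \locus{}-$\alpha$, the variant in which
\citet{barreto2026} fix $\tau$ and tune $\alpha$. Their main variant,
\locus{}-\textsc{Tuned}, corresponds to $A_p(Q_{1-\alpha}(X))$.

\subsection{The limit for tolerance-free rules}

For $p\in(0,1)$, write $1/\bar p=k+\theta$ with $k\ge2$ an integer and
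$0\le\theta<1$. Define
\begin{equation}\label{eq:R}
h_j(m):=(j-1)\,m\,\bigl(1-m^{1/(j-1)}\bigr),\qquad
R(p):=\bar p\max_{0\le m\le1}\bigl\{(1-\theta)h_k(m)+\theta h_{k+1}(m)\bigr\}.
\end{equation}
The first theorem identifies $R(p)$ as the minimax excess.

\begin{theorem}[Exact limit]\label{thm:limit}
Fix $p\in(0,1)$.
\begin{enumerate}
\item[(a)] There is a finitely supported law of $(X,Z)$, with $Z>0$, under which
every acceptance event of probability $p$ satisfies
$\max_\tau\Delta_\tau(A)\ge R(p)$.
\item[(b)] Under every law of $(X,Z)$, some acceptance event of probability $p$
satisfies $\sup_\tau\Delta_\tau(A)\le R(p)$.
\end{enumerate}
\end{theorem}

Part (a) applies to rules that know the law, so it also applies to rules learned
from independent data.

\begin{remark}[Regular laws and a perfect predictor]
In (a) the conditional CDFs are right-continuous step functions, so finitely many
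tolerances suffice, none of them an atom of $Z$. Add to $Z$ an independent
exponential variable with small mean. The conditional CDFs become continuous,
with unique quantiles, and change arbitrarily little at these tolerances. Now let
$Y=\pm Z$ with a fair sign and $g=0$. The bound $R(p)$ is then approached under
absolute loss, with $g$ equal to the true regression function.
\end{remark}

\subsection{Constructing one score for all tolerances and rates}

The events in Theorem~\ref{thm:limit}(b) need not be nested in $p$, so they need
not come from one ranking. We now build a single score in three steps.

\subsubsection*{Step 1: Votes of the quantile levels}
Let $\rho_v:=\rk(Q_v(X))$, using one tie-breaking variable for all $v$. The
levels that vote to accept $X$ at rate $p$ form the random set
\[
\Gamma_p:=\{v\in(0,1):\rho_v\le p\}.
\]
For $\Gamma\subseteq(0,1)$, let $\Gamma^\dagger:=\{v\in(0,1):1-v\notin\Gamma\}$.
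This records the votes to flag, read from the top level down.

\subsubsection*{Step 2: Acceptance probabilities}
For $q\in(0,1/2]$ put
\[
r(q):=(1-q)^{1/q},\qquad
M_q(\Gamma):=\sup_{0<u\le1}\frac{|\Gamma\cap[r(q),u]|}{u},
\]
where $[r,u]$ is empty if $u<r$. Define
\[
b_p:=
\begin{cases}
M_p(\Gamma_p), & p<1/2,\\[2pt]
\tfrac14+\bigl|\Gamma_{1/2}\cap[\tfrac14,\tfrac34]\bigr|, & p=1/2,\\[2pt]
1-M_{1-p}(\Gamma_p^\dagger), & p>1/2.
\end{cases}
\]
We prove in the appendix that $b_p$ is nondecreasing in $p$.

\subsubsection*{Step 3: The score}
Draw an independent uniform variable $\zeta$. The \quorum{} score is
\[
S^\star:=\bigl|\{p\in(0,1):b_p<\zeta\}\bigr|+\1\{b_{1/2}<\zeta\}.
\]
The first term is the rate at which $b_p$ crosses $\zeta$. The second prevents
ties across $p=1/2$.

\paragraph{Interpretation of $S^\star$.}
Take $p\le1/2$ and let $V=F(\tau\mid X)$. The best rule for $\tau$ accepts a
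tolerable prediction with probability $\E|\Gamma_p\cap[0,V]|$; see
\eqref{eq:votes} below. A rule that accepts with probability $b$ achieves
$\E[bV]$. The value $M_p(\Gamma_p)$ is the smallest $b$ that keeps up for every
possible $V$, once the votes below $r(p)$ are discarded. Discarding them costs at
most $p\,r(p)$, and it brings the mean of $b$ down to at most $p$.

\begin{theorem}[Simultaneous guarantee]\label{thm:quorum}
Under every law of $(X,Z)$, for all $p\in(0,1)$ and all $\tau$,
\[
\Delta_\tau\bigl(A_p(S^\star)\bigr)\le\overline R(p):=\bar p\,(1-\bar p)^{1/\bar p}.
\]
Moreover, $\overline R(p)\le1.033\,R(p)$, and $\overline R(p)=R(p)$ when
$1/\bar p$ is an integer.
\end{theorem}

Together, the two theorems give the best uniform guarantees for a ranking.

\begin{corollary}[Sharp constants]\label{cor:constants}
\[
\sup_{\text{laws}}\inf_S\sup_{p,\tau}\Delta_\tau(A_p(S))=\frac18,
\qquad
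\sup_{\text{laws}}\inf_S\sup_{p,\tau}\frac{\Delta_\tau(A_p(S))}{p}=\frac1e.
\]
\end{corollary}

\subsection{Flagging rules based on a single quantile}

The next theorem locates the ideal \locus{} score relative to the limit. It also
gives a simple alternative to \quorum{}: for each input, draw a quantile level at
random and report the percentile rank at that level.

\begin{theorem}[Fixed and random levels]\label{thm:single}
Fix $p,\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] The supremum of $\Delta_\tau(A_p(S))$ over laws and tolerances is
$\max\{\alpha,1-\alpha\}\,\bar p$ for $S=Q_{1-\alpha}(X)$, and is $p(1-p)$ for a
constant score.
\item[(b)] If $W$ is an independent uniform level, then
$\Delta_\tau(A_p(\rho_W))\le p(1-p)/2$ for every law and every $\tau$.
\end{enumerate}
\end{theorem}

The median is thus the best fixed level, and even its worst case $\bar p/2$
exceeds $R(p)$, which is at most $\bar p/e$. For $\alpha=0.1$ and $0.1<p<0.9$,
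the worst case is larger than that of accepting at random. The rule in (b) is
minimax at $p=1/2$ and also attains the uniform constant $1/8$.

\subsection{Using an estimated loss distribution}

Let $\widetilde F(\cdot\mid x)$ be any fixed predictive CDF, for example one
fitted on a separate split. Let $X_1,\dots,X_{n-1}$ be i.i.d.\ copies of $X$,
independent of the test pair $(X,Z)$, and put $X_n=X$. Run Steps 1--3, including
the final percentile rank, under the law that draws an input uniformly from
$X_1,\dots,X_n$ and its loss from $\widetilde F$. Let $\widehat A_p$ be the event
that the resulting rule accepts $X_n$ at rate $p$.

\begin{theorem}[Finite-sample bound]\label{thm:sample}
For all $p\in(0,1)$ and all $\tau$, we have $\Prb(\widehat A_p)=p$ and
\[
\Delta_\tau(\widehat A_p)\le\overline R(p)
+\E\bigl|\widetilde F(\tau\mid X)-F(\tau\mid X)\bigr|
+\frac12\sqrt{\frac{p(1-p)}{n}},
\]
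where probabilities average over the unlabeled inputs, the test pair and the
randomization.
\end{theorem}

\section{Numerical Comparison}

Table~\ref{tab:values} evaluates the formulas on the scale used by
\citet{barreto2026}. At their rate $p=0.7$ we have $k=3$ and $\theta=1/3$, and
the maximum in \eqref{eq:R} is at $m\approx0.437$. There, the worst case of the
$0.9$-quantile can be reduced by a factor of about three and no more. These are
worst-case values, and the excess on a particular dataset may be much smaller.

\begin{table}[h]
\centering
\caption{\textbf{Worst-case excess large-loss rate at matched acceptance.}
Values of $\Delta_\tau/p$ in percentage points, rounded, when the true law is
known.}\label{tab:values}
\vspace{1mm}
\begin{tabular}{llrrrr}
\toprule
Score & Status & $p=0.1$ & $p=0.5$ & $p=0.7$ & $p=0.9$\\
\midrule
\locus{} target, $\alpha=0.1$ & exact & 90.00 & 90.00 & 38.57 & 10.00\\
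Constant score & exact & 90.00 & 50.00 & 30.00 & 10.00\\
\locus{} target, $\alpha=0.5$ & exact & 50.00 & 50.00 & 21.43 & 5.56\\
Random level & upper bound & 45.00 & 25.00 & 15.00 & 5.00\\
\quorum{} & upper bound & 34.87 & 25.00 & 13.05 & 3.87\\
\midrule
Limit $R(p)/p$ & exact & 34.87 & 25.00 & 12.98 & 3.87\\
\bottomrule
\end{tabular}
\end{table}

\section{Final Remarks}

Choosing the accepted predictions before the tolerance is known costs exactly
$R(p)$ in the worst case. When the tolerance is known, ranking by
$1-F(\tau\mid x)$ avoids this cost. Our results therefore separate the two tuning
schemes of \citet{barreto2026}, which perform similarly on their benchmarks. The
coverage guarantees of that paper are unaffected.

\quorum{} is randomized and is not expressed in loss units, so it is best
reported next to a calibrated bound such as $U_\alpha$. One question remains
open. The value $R(p)$ is attainable at each rate separately, but we do not know
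whether a single ranking can attain it at all rates at once. By
Theorem~\ref{thm:quorum}, at most a factor $1.033$ is at stake.

\appendix
\section{Proofs and Additional Lemmas}

For a random variable $V$ with values in $[0,1]$, put
\[
T_p(V):=\int_0^1\min\{p,\Prb(V>u)\}\,du.
\]
Replacing $>$ by $\ge$ does not change the integral.

\begin{lemma}\label{lem:top}
The maximum of $\E[aV]$ over random variables $a\in[0,1]$ with $\E a=p$ is
$T_p(V)$, and it is attained by a function of $V$. If $V'\in[0,1]$ and
$\E[V'\mid V]\ge V$, then $T_p(V')\ge T_p(V)$.
\end{lemma}

\begin{proof}
We have $\E[aV]=\int_0^1\E[a\1\{V>u\}]\,du\le T_p(V)$, with equality for
$a^*=\Prb(A_p(-V)\mid V)$. Also $T_p(V')\ge\E[a^*V']\ge\E[a^*V]$.
\end{proof}

From now on $V:=F(\tau\mid X)$. For an acceptance event of probability $p$ we
have $\Prb(Z>\tau,A)=p-\E[V\1_A]=\E[1-V]-\E[(1-V)\1_{A^c}]$. Hence
\begin{equation}\label{eq:delta}
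\Delta_\tau(A)=T_p(V)-\E[V\1_A]=T_{1-p}(1-V)-\E[(1-V)\1_{A^c}].
\end{equation}
The event $\{V\ge v\}=\{Q_v(X)\le\tau\}$ is a sublevel set of $Q_v(X)$, and
$\{v\in\Gamma_p\}=A_p(Q_v(X))$. This gives the first two identities below, and
the third follows by integrating over $v$:
\begin{equation}\label{eq:votes}
\Prb(v\in\Gamma_p)=p,\qquad
\Prb(v\in\Gamma_p,\,V\ge v)=\min\{p,\Prb(V\ge v)\},\qquad
\E|\Gamma_p\cap[0,V]|=T_p(V).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(a)]
First let $p\le1/2$, and let $m\in(0,1)$ attain the maximum in \eqref{eq:R}. Put
$\omega_k=1-\theta$ and $\omega_{k+1}=\theta$. For $j\in\{k,k+1\}$ and
$1\le i\le j$, let
\[
\Prb(X=(j,i))=p\,\omega_j,\qquad z_{j,i}:=m^{(j-i)/(j-1)}\in[m,1].
\]
The masses sum to $p(k+\theta)=1$. Given $X=(j,i)$, let $Z=z_{j,i}$ with
probability $z_{j,i}$, and let $Z=2$ otherwise. For $\tau\le1$ we then have
$F(\tau\mid(j,i))=z_{j,i}\1\{z_{j,i}\le\tau\}$.

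Let $\mu$ be the probability measure on $[m,1]$ with $\mu([t,1])=m/t$. Then
$\int F(\tau\mid x)\,\mu(d\tau)=m$ for every input $x$. So every acceptance event
of probability $p$ satisfies
\[
\int\E[F(\tau\mid X)\1_A]\,\mu(d\tau)=pm.
\]
A rule that knows $\tau\in[m,1]$ can accept, for each $j$, only the input $(j,i)$
with the largest $z_{j,i}\le\tau$. This has probability $p$. The $\mu$-average of
that largest value is
\[
m+\sum_{i=2}^j(z_{j,i}-z_{j,i-1})\frac{m}{z_{j,i}}=m+h_j(m).
\]
By \eqref{eq:delta},
$\int\Delta_\tau(A)\,\mu(d\tau)\ge p\sum_j\omega_jh_j(m)=R(p)$. Since
$\Delta_\tau(A)$ takes finitely many values, one of them is at least $R(p)$. By
right-continuity, it is taken at some $\tau$ that is not an atom of $Z$.

For $p>1/2$, take the law built for $1-p$ and replace $Z$ by $3-Z$. If $\tau$ is
not an atom of $Z$, then $\Prb(3-Z\le3-\tau\mid X)=1-V$. By \eqref{eq:delta}, the
excess of $A$ at $3-\tau$ under the new law equals the excess of $A^c$ at $\tau$
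under the old one. Finally, $R(p)=R(1-p)$.
\end{proof}

The matching upper bound rests on a geometric inequality. A \emph{staircase} is a
set
\[
D(s,t,c):=\bigl([0,s]\times[0,1]\bigr)\cup\bigl([0,t]\times[0,c]\bigr),
\qquad 0\le s\le t\le1,\quad 0<c<1.
\]
Its area is $(1-c)s+ct$. For a random subset $D$ of the unit square, define
\[
\Phi_p(D):=\int_0^1\!\!\int_0^1\min\bigl\{p,\Prb((v,u)\in D)\bigr\}\,dv\,du.
\]

\begin{lemma}[Covering by staircases]\label{lem:cover}
Let $m,p\in(0,1)$. If $D$ takes countably many values, each a staircase of area
$m$, then $\Phi_p(D)\le pm+R(p)$.
\end{lemma}

\begin{proof}
Write $\pi(v,u)=\Prb((v,u)\in D)$, so that
$\Phi_p(D)-pm=\iint(\min\{p,\pi\}-p\pi)$. This integrand is unchanged when
$(p,\pi)$ is replaced by $(1-p,1-\pi)$. Rotating the complement of $D(s,t,c)$ by
a half turn gives $D(1-t,1-s,1-c)$, up to a null set. So we may assume
$p\le1/2$.

We use the following observation. Suppose that a random set meets a fixed segment
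of length at most $1$ in an initial subsegment, of random length $W$. The integral
of $\min\{p,\pi\}$ along the segment is then $T_p(W)$. By Lemma~\ref{lem:top},
this integral does not decrease if the section is replaced at random by an initial
subsegment whose conditional mean length is at least $W$.

\smallskip\noindent\textbf{Step 1: Reduction to rectangles and hooks.}
Let $\Rect(w):=[0,w]\times[0,m/w]$ for $w\in[m,1]$, and call $D(s,1,c)$ a
\emph{hook}. For fixed $c$, the pairs $0\le s\le t\le1$ with $(1-c)s+ct=m$ form a
line segment. One endpoint is $s=t=m$, which gives $\Rect(m)$. The other has
$s=0$ or $t=1$, and gives a rectangle or a hook. Replace $(s,t)$ by a random
endpoint with conditional mean $(s,t)$. A horizontal section has length $t$ below
height $c$ and length $s$ above it, so its conditional mean length is preserved.
Hence $\Phi_p$ does not decrease, and we may assume that $D$ is always some
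$\Rect(w)$ or a hook of area $m$.

\smallskip\noindent\textbf{Step 2: Removing the hooks.}
Let
\[
K:=[0,m]^2\cup\bigl([0,m^2]\times[0,1]\bigr)\cup\bigl([0,1]\times[0,m^2]\bigr).
\]
We bound the larger quantity $\Phi_p(D\cup K)$. The complement of $K$ consists of
three boxes,
\[
K_1=(m^2,m]\times(m,1],\qquad K_2=(m,1]\times(m^2,m],\qquad K_3=(m,1]^2.
\]
A hook of area $m$ has $s+c-sc=m$ and $s,c\le m$. Put
$\beta(y)=(y-m^2)_+/(m-m^2)$. We claim that $\beta(s)+\beta(c)\le1$. This is clear
if one term vanishes, and otherwise it follows from
\[
s+c-2m^2=m+sc-2m^2\le m-m^2.
\]
Replace the hook by $\Rect(m)$ with probability $\beta(s)$, and by $\Rect(1)$
otherwise. In $K_1$, horizontal sections keep their mean length $(s-m^2)_+$. In
$K_2$, vertical sections have new mean length
$(1-\beta(s))(m-m^2)\ge(c-m^2)_+$, which was their old length. None of the three
shapes meets $K_3$. So $\Phi_p(D\cup K)$ does not decrease, and we may assume that
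$D=\Rect(W)$ for a random $W\in[m,1]$.

\smallskip\noindent\textbf{Step 3: Finitely many rectangles.}
We claim that for $j\ge2$ and $m\le w_1\le\dots\le w_j\le1$,
\begin{equation}\label{eq:union}
\Bigl|K\cup\bigcup_{i=1}^j\Rect(w_i)\Bigr|\le m+h_j(m).
\end{equation}
The part of $\Rect(w_1)$ outside $K$ and the other rectangles is
$(m^2,w_1]\times(m/w_2,m/w_1]$. Its area $(w_1-m^2)(m/w_1-m/w_2)$ has derivative
$m(m^2/w_1^2-1/w_2)\le0$ in $w_1$. So replacing $w_1$ by $m$ does not decrease the
area of the union. Exchanging the coordinates fixes $K$ and maps $\Rect(w)$ to
$\Rect(m/w)$, so we may likewise replace $w_j$ by $1$. Now
$K\subseteq\Rect(m)\cup\Rect(1)$, and the union has area
\[
m+m\sum_{i=2}^j\Bigl(1-\frac{w_{i-1}}{w_i}\Bigr).
\]
The $j-1$ ratios have product $m$, so the AM--GM inequality gives
\eqref{eq:union}.

\smallskip\noindent\textbf{Step 4: Systematic sampling.}
Let $\psi$ be the quantile function of $W$, and let $\eta$ be uniform on $(0,p)$.
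The set $\mathcal G=(\eta+p\mathbb Z)\cap(0,1)$ has $k+1$ points with probability
$\theta$, and $k$ points otherwise. Since $\psi$ is monotone, for each $(v,u)$
with $u>0$ the set
\[
\{y\in(0,1):(v,u)\in\Rect(\psi(y))\}=\{y:v\le\psi(y)\le m/u\}
\]
is an interval. Its length is $\pi=\Prb((v,u)\in D)$, so $\mathcal G$ meets it
with probability $\min\{1,\pi/p\}$. Integrating over $(v,u)$ and applying
\eqref{eq:union},
\[
\Phi_p(D\cup K)=p\,\E\Bigl|K\cup\bigcup_{y\in\mathcal G}\Rect(\psi(y))\Bigr|
\le p\bigl\{m+(1-\theta)h_k(m)+\theta h_{k+1}(m)\bigr\}\le pm+R(p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(b)]
Let $B(u):=|\Gamma_p\cap[0,u]|$, and let $C$ be its least concave majorant on
$[0,1]$. Since $B(u)\le C(u)\le\min\{u,B(1)\}$, we have $C(0)=0$ and $C(1)=B(1)$,
and all slopes of $C$ lie in $[0,1]$.

The function $u\mapsto\E C(u)-pu$ is continuous and concave, and it vanishes at
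$0$ and $1$. It therefore has a maximizer $m\in(0,1)$. By bounded convergence,
$\E C'(m+)\le p\le\E C'(m-)$. So some convex combination $a$ of $C'(m+)$ and
$C'(m-)$, with nonrandom weights, has $\E a=p$. Let $A=\{\zeta\le a\}$, with
$\zeta$ an independent uniform variable. This event has probability $p$ and does
not depend on $\tau$.

Concavity gives $B(V)\le C(V)\le C(m)+a(V-m)$. Taking expectations and using
\eqref{eq:delta} and \eqref{eq:votes}, we obtain
\begin{equation}\label{eq:majorant}
\Delta_\tau(A)=\E B(V)-\E[aV]\le\E C(m)-pm\qquad\text{for every }\tau.
\end{equation}

Because $B$ is continuous, $C(m)$ is the supremum of $(1-c)B(s)+cB(t)$ over
rational $0\le s<m<t\le1$, where $c=(m-s)/(t-s)$. Fix $\varepsilon>0$, enumerate
these pairs, and take the first that comes within $\varepsilon$ of $C(m)$. With
$f=\1_{[0,s]}+c\1_{(s,t]}$, this means that
$C(m)-\varepsilon\le\int_{\Gamma_p}f$. The region under $f$ is the random
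staircase $D=D(s,t,c)$, of area $m$. Since $\Prb(v\in\Gamma_p)=p$,
Lemmas~\ref{lem:top} and~\ref{lem:cover} give
\[
\E C(m)-\varepsilon\le\int_0^1\E\bigl[\1\{v\in\Gamma_p\}f(v)\bigr]\,dv
\le\int_0^1T_p(f(v))\,dv=\Phi_p(D)\le pm+R(p).
\]
Let $\varepsilon\downarrow0$ and substitute in \eqref{eq:majorant}.
\end{proof}

Next we turn to \quorum{}. The expansion $\log r(q)=-\sum_{j\ge1}q^{j-1}/j$ shows
that $-1/(1-q)\le(\log r)'(q)<0$. Hence, on $(0,1/2]$,
\begin{equation}\label{eq:r}
r(q)\text{ decreases from }1/e\text{ to }1/4,
\qquad q\,r(q)\text{ increases to }1/8.
\end{equation}

\begin{lemma}\label{lem:M}
\textup{(i)} If $q\in(0,1/2]$ and a random set $\Gamma$ has $\Prb(v\in\Gamma)=q$
for all $v\in(0,1)$, then $\E M_q(\Gamma)\le q$.
\textup{(ii)} Every measurable $\Gamma$ satisfies
$M_{1/2}(\Gamma)\le\frac14+|\Gamma\cap[\frac14,\frac34]|$.
\end{lemma}

\begin{proof}
(i) Let $I=\int_{\Gamma\cap[r(q),1]}dv/v$. If $|\Gamma\cap[r(q),u]|=\ell$, then
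$\ell<u$. Since $1/v$ is decreasing,
\[
I\ge\int_{u-\ell}^u\frac{dv}{v}=-\log(1-\ell/u).
\]
Thus $M_q(\Gamma)\le1-e^{-I}$. We have $\E I=-q\log r(q)=-\log(1-q)$, so Jensen's
inequality gives $\E M_q(\Gamma)\le q$.

(ii) Let $y\in[\frac14,\frac34]$ be the right side, and let
$\ell=|\Gamma\cap[\frac14,u]|$. If $u\le y$, then
$\ell\le(u-\frac14)_+\le u^2\le yu$. If $y\le u\le\frac34$, then
$\ell\le y-\frac14\le y^2\le yu$. If $u\ge\frac34$, then $\ell\le y+u-1\le yu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quorum}]
\textbf{Step 1: $b_p$ is nondecreasing.}
The quantity $M_q(\Gamma)$ is nondecreasing in $\Gamma$ and, by \eqref{eq:r}, in
$q$. As $p$ grows, $\Gamma_p$ grows and $\Gamma_p^\dagger$ shrinks. So $b_p$ is
nondecreasing on each side of $1/2$. The sets $\Gamma_{1/2}$ and
$\Gamma_{1/2}^\dagger$ meet $[\frac14,\frac34]$ in measures that sum to
$\frac12$. Lemma~\ref{lem:M}(ii) therefore gives
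\begin{equation}\label{eq:glue}
M_{1/2}(\Gamma_{1/2})\le b_{1/2}\le1-M_{1/2}(\Gamma_{1/2}^\dagger),
\end{equation}
which joins the two sides.

\smallskip\noindent\textbf{Step 2: The accepted sets.}
By \eqref{eq:votes} and Lemma~\ref{lem:M}(i), we have $\E b_p\le p$ for $p<1/2$,
$\E b_{1/2}=1/2$, and $\E b_p\ge p$ for $p>1/2$. By Step 1,
\begin{align*}
\{\zeta\le b_p\}&\subseteq\{S^\star\le p\}\subseteq\{\zeta\le b_{p'}\}
&&\text{for }p<p'<1/2,\\
\{\zeta\le b_{1/2}\}&=\{S^\star\le1/2\},\\
\{\zeta>b_p\}&\subseteq\{S^\star\ge1+p\}\subseteq\{\zeta>b_{p'}\}
&&\text{for }1/2<p'<p.
\end{align*}
Letting $p'\to p$ shows that $\Prb(S^\star\le p)\le p$ for $p\le1/2$, and that
$\Prb(S^\star<1+p)\ge p$ for $p>1/2$. Hence, up to null sets,
\[
A_p(S^\star)\supseteq\{\zeta\le b_p\}\quad(p\le1/2),
\qquad
A_p(S^\star)^c\supseteq\{\zeta>b_p\}\quad(p>1/2).
\]

\smallskip\noindent\textbf{Step 3: The excess.}
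Write $A=A_p(S^\star)$. By definition, $uM_q(\Gamma)\ge|\Gamma\cap[r(q),u]|$ for
all $u\in[0,1]$. For $p\le1/2$, Step 2, \eqref{eq:glue} and \eqref{eq:votes} give
\[
\E[V\1_A]\ge\E[VM_p(\Gamma_p)]\ge\E|\Gamma_p\cap[r(p),V]|
=\int_{r(p)}^1\min\{p,\Prb(V\ge v)\}\,dv\ge T_p(V)-p\,r(p).
\]
For $p>1/2$, put $q=1-p$. Taking complements in \eqref{eq:votes} at level $1-v$
gives $\Prb(v\in\Gamma_p^\dagger,\,1-V>v)=\min\{q,\Prb(1-V>v)\}$. In the same way,
\[
\E[(1-V)\1_{A^c}]\ge\E[(1-V)M_q(\Gamma_p^\dagger)]\ge T_q(1-V)-q\,r(q).
\]
In both cases \eqref{eq:delta} yields $\Delta_\tau(A)\le\overline R(p)$.

\smallskip\noindent\textbf{Step 4: Comparison with $R$.}
Define $h_y$ by \eqref{eq:R} for real $y\ge2$. It is maximized at
$m=(1-1/y)^{y-1}$, with value $(1-1/y)^y$. So
$\overline R(p)=\bar p\max_mh_{k+\theta}(m)$, which equals $R(p)$ if $\theta=0$.
For $m\in(0,1)$, put $\ell=-\log m$. Since $xe^{-x}\le1/e$,
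\[
\frac{\partial^2h_y(m)}{\partial y^2}
=-\frac{1}{(y-1)^2}\,\bigl(\ell e^{-\ell}\bigr)
\Bigl(\frac{\ell}{y-1}e^{-\ell/(y-1)}\Bigr)\ge-\frac{e^{-2}}{(y-1)^2}.
\]
Thus $h_y(m)-e^{-2}\log(y-1)$ is convex in $y$, and
\[
h_{k+\theta}(m)\le(1-\theta)h_k(m)+\theta h_{k+1}(m)+e^{-2}\kappa,
\qquad
\kappa:=\log(k-1+\theta)-(1-\theta)\log(k-1)-\theta\log k.
\]
For $k=2$, maximizing over $\theta$ gives $\kappa\le\log2-1-\log\log2<0.06$. For
$k\ge3$, the error bound for linear interpolation gives
$\kappa\le1/(8(k-1)^2)<0.06$. Bernoulli's inequality gives $h_j\ge h_2$ for
$j\ge2$, so $R(p)\ge\bar p/4$. Therefore
$\overline R(p)/R(p)\le1+0.24\,e^{-2}<1.033$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constants}]
By \eqref{eq:r}, $\overline R(p)\le1/8$ and $\overline R(p)/p\le1/e$, so
Theorem~\ref{thm:quorum} gives both upper bounds. The lower bounds follow from
Theorem~\ref{thm:limit}(a), because $R(1/2)=1/8$ and
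$kR(1/k)=(1-1/k)^k\to1/e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
(a) Let $v=1-\alpha$, $A=A_p(Q_v(X))$ and $A^*=A_p(-V)$. The event $\{V\ge v\}$
is a sublevel set of both scores. So either it contains both $A$ and $A^*$, or
both contain it. On their symmetric difference, $V$ therefore stays in $[v,1]$ or
stays in $[0,v]$. Since $\Prb(A^*\setminus A)=\Prb(A\setminus A^*)\le\bar p$,
\[
\Delta_\tau(A)=\E[V(\1_{A^*}-\1_A)]\le\max\{v,1-v\}\,\bar p.
\]

For sharpness, take inputs $x_1,x_2$ with masses $p$ and $1-p$, and a small
$\varepsilon>0$. Consider two laws.
\begin{itemize}
\item At $x_1$, $Z=1$ with probability $v+\varepsilon$ and $Z=3$ otherwise. At
$x_2$, $Z=2$.
\item At $x_1$, $Z=2$. At $x_2$, $Z=1$ with probability $v-\varepsilon$ and $Z=3$
otherwise.
\end{itemize}
In both, $Q_v(x_1)<Q_v(x_2)$, so $A=\{X=x_1\}$. The benchmark can move mass
$\bar p$ from $x_1$ to $x_2$. The excess is $(1-v-\varepsilon)\bar p$ at $\tau=2$
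under the first law, and $(v-\varepsilon)\bar p$ at $\tau=1$ under the second.

For a constant score, write $\pi_u=\Prb(V\ge u)$. The excess is
$\int_0^1(\min\{p,\pi_u\}-p\pi_u)\,du\le p(1-p)$, with equality when $V$ is
Bernoulli with mean $p$.

(b) Let $J_v=\{\rho_v\le p\}$ and $H_v=\{V\ge v\}$. The score $\rho_W$ is uniform,
so it accepts on $A=\{\rho_W\le p\}$. We have
$\E[V\1_A]=\iint\Prb(J_v\cap H_u)\,du\,dv$, and
$T_p(V)=\int\Prb(J_u\cap H_u)\,du$ by \eqref{eq:votes}. Hence
\[
2\Delta_\tau(A)=\int_0^1\!\!\int_0^1
\E\bigl[(\1_{J_u}-\1_{J_v})(\1_{H_u}-\1_{H_v})\bigr]\,du\,dv.
\]
The integrand is symmetric, so take $u<v$. Let $N=H_u\setminus H_v$ and
$d=\Prb(N)=\pi_u-\pi_v$. Since $\Prb(J_u)=\Prb(J_v)=p$, the integrand is
\[
\E[(\1_{J_u}-\1_{J_v})\1_N]=\E[(\1_{J_v}-\1_{J_u})\1_{N^c}]\le\min\{d,1-d,\bar p\}.
\]
Let $I$ be a uniformly placed arc of length $\bar p$ on the circle
$\mathbb R/\mathbb Z$. The right side equals $\Prb(\pi_u\in I,\,\pi_v\notin I)$,
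and the same holds with $u$ and $v$ exchanged. The variable
$\nu=|\{u:\pi_u\in I\}|$ has mean $\bar p$. By Fubini's theorem and Jensen's
inequality, $2\Delta_\tau(A)\le\E[\nu(1-\nu)]\le p(1-p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Given the $n$ inputs, let $a_i$ be the probability that the rule accepts $X_i$.
Put $\widetilde V_i=\widetilde F(\tau\mid X_i)$ and
$\widehat\pi_u=n^{-1}\sum_i\1\{\widetilde V_i>u\}$. Theorem~\ref{thm:quorum},
applied to the empirical law, gives
\[
\frac1n\sum_ia_i=p,\qquad
\frac1n\sum_ia_i\widetilde V_i\ge\int_0^1\min\{p,\widehat\pi_u\}\,du-\overline R(p).
\]
The pairs $(a_i,\widetilde V_i)$ are exchangeable, so $\Prb(\widehat A_p)=\E a_n=p$.

Let $\delta=\frac12\sqrt{p(1-p)/n}$, and let $n\widehat\pi$ be binomial with
parameters $n$ and $\pi$. When $\pi=p$, both $\E(\widehat\pi-p)_+$ and
$\E(p-\widehat\pi)_+$ equal $\frac12\E|\widehat\pi-p|\le\delta$. By stochastic
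monotonicity, the first remains at most $\delta$ for $\pi\le p$, and the second
for $\pi\ge p$. Since
$\min\{p,\widehat\pi\}=\widehat\pi-(\widehat\pi-p)_+=p-(p-\widehat\pi)_+$, we get
$\E\min\{p,\widehat\pi\}\ge\min\{p,\pi\}-\delta$ in both cases. Therefore
\[
\E[a_n\widetilde V_n]\ge T_p(\widetilde V_n)-\delta-\overline R(p).
\]
Finally, let $a^*$ attain $T_p(V)$. Using $|a^*-a_n|\le1$ and
$\E[a^*\widetilde V_n]\le T_p(\widetilde V_n)$,
\[
\Delta_\tau(\widehat A_p)=\E[(a^*-a_n)V]
\le\E[(a^*-a_n)\widetilde V_n]+\E|V-\widetilde V_n|
\le\overline R(p)+\delta+\E|V-\widetilde V_n|.\qedhere
\]
\end{proof}

\end{document}
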